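# Two-Sample Comparisons Suffice for Variance-Reduced Generalized-Smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced zeroth-order methods need numerical loss values. Methods that only compare losses rely on large minibatches instead. We show that comparisons on at most two samples at a time are enough. Under $(L_0,L_1)$-smoothness and affine variance, our method reaches an $\epsilon$-stationary point with $\tilde O(d\sqrt n\,\epsilon^{-2})$ such one-bit queries for finite sums with $\epsilon\le n^{-1/2}$, and with $\tilde O(d\epsilon^{-3})$ for expectations. Up to logarithms, these are the rates known for exact function values. No symmetry or nondegeneracy of the samples is assumed.

The number two is sharp: with one sample per comparison, $\exp(\Omega(\epsilon^{-2}))$ points must be visited. We also determine the remaining role of large batches. To select a stationary point from the visited ones, $\Theta(\log(1/\epsilon))$ full-batch comparisons in total are necessary and sufficient.

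## 1 Introduction

We study the minimization of a differentiable, possibly nonconvex function $f:\mathbb R^d\to\mathbb R$ of the form

$$f(x)=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{(finite sum case)}\tag{1}$$

or

$$f(x)=\mathbb E[f_\xi(x)]\qquad\text{(expectation case).}\tag{2}$$

The ZONSPIDER paper [1] treats both problems under the generalized smoothness of Zhang et al. [2]. It combines finite differences, the SPIDER estimator [3] and normalized steps, and reports $O(d\sqrt n\,\epsilon^{-2})$ and $O(d\epsilon^{-3})$ function evaluations.

A normalized step discards the length of the gradient estimate, which suggests that numerical values may be unnecessary. Suppose that the black box only says which of two points has the smaller loss on a chosen batch. The SPIDER recursion is then unavailable, because it adds gradients of different samples at different points, and their lengths are unknown. Minibatch direct search avoids this difficulty by using batches large enough to rank points as $f$ does. We ask:

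> How many samples must a comparison involve for comparisons to be as efficient as function values?

The answer is two for reaching a stationary point. Recognizing that point takes logarithmically many large comparisons.

### 1.1 Related works

The closest results concern direct search. The three-point method [4], run on the full sum, costs $O(dn\epsilon^{-2})$ sample evaluations. Its minibatch version [5] costs $O(d^3\epsilon^{-6})$. Under the sample smoothness condition used here, Chayti et al. [6] obtain $O(d\epsilon^{-4})$ with batches of size $\Theta(\epsilon^{-2})$. For Lipschitz components they also obtain $O(d^{4/3}n^{2/3}\epsilon^{-8/3})$, using periodic full passes. Lobanov et al. [7] analyze single-sample comparisons under spherically symmetric noise.

Even with gradients, smooth finite sums require $\Omega(n+\sqrt n\,\epsilon^{-2})$ queries in high dimension [8]. A single smooth function requires $\Omega(d\epsilon^{-2})$ exact values in high dimension [9].

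**Table 1.** Leading costs, counted in sample evaluations.

| Method | Samples per comparison | Finite sum | Expectation |
|---|---|---|---|
| ZONSPIDER [1] | uses values | $d\sqrt n\,\epsilon^{-2}$ | $d\epsilon^{-3}$ |
| Three points [4] | $n$ | $dn\epsilon^{-2}$ | n/a |
| Random search [6] | up to $n$, or $\epsilon^{-2}$ | $d^{4/3}n^{2/3}\epsilon^{-8/3}$ | $d\epsilon^{-4}$ |
| **Theorem 1** (best iterate) | **at most 2** | $\tilde O(d\sqrt n\,\epsilon^{-2})$ | $\tilde O(d\epsilon^{-3})$ |
| **Theorem 2** (one output) | at most 2, with $O(\log\frac1\epsilon)$ exceptions | $\tilde O(d\sqrt n\,\epsilon^{-2})$ | n/a |

Several of our tools are borrowed. Gradient directions were recovered from comparisons in [10, 11]. The idea that the ordering of a sum can determine the relative scales of its terms goes back to additive utility theory [12]. Tree-structured variance reduction appears in private optimization [13, 14]. We also use sample compression [15], the metric median of means [16], and the sortedness test of Ergün et al. [17].

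Our contributions are the following.

1. We track the line spanned by $\nabla f$ along any slowly moving path, using comparisons on at most two samples (Lemma 6). The new ingredients are a calibration procedure that tolerates collinear or vanishing gradients, and a rule for transferring an estimate between two unknown scales.
2. We derive the rates in Table 1, and a bound under the Polyak–Łojasiewicz (PL) condition, a setting left open in [1].
3. We prove that the batch size two, the number of candidate points, and the number of large comparisons are optimal (Theorems 3 and 4).

## 2 Preliminaries

Norms are Euclidean. In case (1), $\xi$ is uniform on $\{1,\dots,n\}$. Write $g_\xi=\nabla f_\xi$ and $g=\nabla f$. A point $x$ is *$\epsilon$-stationary* if $\|g(x)\|\le\epsilon$.

For unit vectors $u,v$, let $\omega(u,v)=\operatorname{dist}(u,\mathbb Rv)$. This is the operator norm of $uu^\top-vv^\top$. Hence $\omega$ is symmetric, obeys the triangle inequality, and satisfies

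$$\operatorname{dist}(x,\mathbb Rv)\le \operatorname{dist}(x,\mathbb Ru)+\|x\|\,\omega(u,v).\tag{3}$$

**Assumption 1** (Generalized smoothness). There are $L_0>0$ and $L_1\ge0$ such that, for all $\xi$ and all $\|x-y\|\le 1/(2L_1)$,
$$\|g_\xi(x)-g_\xi(y)\|\le (L_0+L_1\|g(x)\|)\|x-y\|.$$

**Assumption 2** (Affine variance). We have $\mathbb E g_\xi=g$ and $\mathbb E\|g_\xi(x)-g(x)\|^2\le\sigma_0^2+\sigma_1^2\|g(x)\|^2$.

**Assumption 3.** We have $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

**Remark 1.** These assumptions are taken from [1], which needs the variance bound only in case (2). We also use it in case (1), where it affects only logarithmic factors.

**Definition 1** (Comparisons). For a batch $B$, put $f_B=\sum_{\xi\in B}f_\xi$. Given $B,x,y$, the oracle truthfully asserts either $f_B(x)\le f_B(y)$ or $f_B(x)\ge f_B(y)$. A *pair comparison* has $|B|\le2$. A *full comparison* is the same query for $f$. As in [1], a sample may be queried repeatedly.

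Set $S=1+\sigma_0/\epsilon+\sigma_1$. Let $q\ge2$ be the least power of two that is at least $\sqrt n$ in case (1), or at least $S$ in case (2). Define

$$\eta=\frac{\epsilon}{100(L_0+qL_1\epsilon)},\qquad K=\Big\lceil\frac{100\Delta}{\eta\epsilon}\Big\rceil .$$

The notation $\tilde O$ hides powers of $\log(dqSK/\delta_0)$, where $\delta_0\in(0,1/2)$ is the allowed failure probability.

## 3 Proposed method

The method works in *epochs*. An epoch consists of adaptively chosen points $y_0,\dots,y_{q-1}$ with $\|y_{k+1}-y_k\|\le\eta$. Let $\mathcal B$ be the closed ball of radius $q\eta$ about $y_0$, and let $\gamma=\max\{\epsilon,\min_{\mathcal B}\|g\|\}$.

**Lemma 1.** *On $\mathcal B$, every $g_\xi$ is $\gamma/(50\eta)$-Lipschitz, and $\mathbb E\|g_\xi\|^2\le(S+q)^2\gamma^2$.*

The proof is in Appendix B. Dividing all losses by $\gamma$ changes no comparison. We therefore analyze each epoch in units where $\gamma=1$, so that

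$$\|g_\xi(y_k)-g_\xi(y_l)\|\le|k-l|.\tag{4}$$

Each draw of a sample gets its own *label*. Appendix A fixes an accuracy $\rho=10^{-5}/\log_2q$, a polynomially large bound $M$, and a polynomially small angle $\theta$. The accuracy claims in Lemmas 2–5 are made on the likely event $\mathcal E$ that every label $p$ of the epoch satisfies $\|g_p\|\le M$ on $\mathcal B$. The query counts always hold.

### 3.1 Comparison-based gradient estimator

#### 3.1.1 Directions and ratios

**Lemma 2.** *Let $|B|\le2$ and $G=\nabla f_B(y_k)$. Using $O(d\log(dM/\theta))$ comparisons on $B$, one can compute a unit vector $w$ with $\big\|G-\|G\|w\big\|\le\theta^{13}$.*

We call this computation a *direction call*. Its error is absolute. If $G$ is very small, then $w$ may be meaningless, and the algorithm is not told so.

Fix a point $y_k$. Let $w_i$ and $w_{ij}$ be the directions for $\{i\}$ and $\{i,j\}$, computed when first needed and then stored. Let $r_i=\|g_i(y_k)\|$. When $\omega(w_i,w_j)\ge\theta$, the law of sines suggests estimating $r_j/r_i$ by

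$$R(j\mid i)=\frac{\omega(w_i,w_{ij})}{\omega(w_j,w_{ij})}\in[0,\infty].$$

We call $i$ the *denominator* of this ratio.

A *ruler* is a pair $(i,j)$ with $\omega(w_i,w_j)\ge2\theta$. Every direction is at least $\theta$ away from one of $w_i,w_j$. We can therefore define the *reading* of any label $p$ by

$$h_p=\begin{cases}R(p\mid i)\,w_p,&\omega(w_p,w_i)\ge\theta,\\ R(p\mid j)R(j\mid i)\,w_p,&\text{otherwise.}\end{cases}$$

Set $h_p=0$ if a ratio used is infinite. A reading costs $O(1)$ direction calls.

**Lemma 3.**

1. *If $R=R(j\mid i)$ is finite, then $|r_j-Rr_i|\le3(1+R)\theta^{12}$.*
2. *If $R(j\mid i)\ge H\ge1$, then $r_i\le M/H+6\theta^{12}$.*
3. *If all ratios used in $h_p$ are below $\theta^{-5}$, then $\|r_ih_p-g_p(y_k)\|\le\theta$.*

Lemmas 2 and 3 are proved in Appendix C.

#### 3.1.2 Calibration

A useful ruler need not exist. The sampled gradients may be collinear, or negligible next to a few rare ones. Algorithm 1 either finds a ruler and a nearly longest gradient, or certifies that $g$ is close to a known line.

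At the start of an epoch, form a *pool* $P$. It consists of all $n$ components in case (1), and of $\tilde O(q^2)$ fresh samples in case (2). For each $p\in P$, store its direction $w_p^0$ at $y_0$ and a tolerance $\alpha_p=\theta$. Put $C=P$. The tolerances and the set $C$ persist throughout the epoch.

**Algorithm 1: Calibration at $y_k$.** Draw a fresh batch $F$ of $b=\tilde O(q)$ labels, and put $A=C'=F$.

1. Let $i$ be the label that entered $A$ first among those still in it. If some $j\in A$ has $\omega(w_i,w_j)\ge2\theta$, go to step 3.
2. If $\omega(w_p^0,w_i)\le\alpha_p$ for every $p\in P$, **return the line** $\mathbb Rw_i$. Otherwise choose a violating $p$. Double $\alpha_p$ if $\omega(w_p,w_i)<2\theta$, and add $p$ to $A$ if not. Go to step 1.
3. Compute $R(i\mid j)$ and $R(j\mid i)$. While $|C|>1$, read two labels of $C$ and delete one with the shorter reading. Do the same for $C'$. Read the two survivors, and let $a$ have the longer reading. **Return the ruler** $(i,j)$ **and the anchor** $a$.

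*Interrupt.* As soon as a ratio in step 3 is at least $1/\theta$, remove its denominator from $A$. If that label is in $P$, set its tolerance to $1$. Go to step 1, keeping all deletions made so far.

Call $k$ a *line step* or a *ruler step* according to the outcome. At a ruler step, write $a_k$ for the anchor and $h_p^k$ for the readings. Set
$$\lambda_k=\|g_i(y_k)\|,\qquad N_k=\|g_{a_k}(y_k)\|.$$
The step is *sound* if $N_k\ge\rho$. The algorithm knows neither these numbers nor whether the step is sound.

At a line step, let $V$ be the returned line and $t=0$. At a ruler step, let $V=\{0\}$ and $t=N_k$.

**Lemma 4.** *Calibration uses $\tilde O(q^2)$ direction calls per epoch. At every step,*
$$\max_{p\in F}\operatorname{dist}(g_p(y_k),V)\le t+\rho,\qquad \max_{p\in P}\operatorname{dist}(g_p(y_0),V)\le t+3q.\tag{5}$$
*At a sound step, $\lambda_k>0$ and $\|\lambda_kh_p^k-g_p(y_k)\|\le\theta$ for every label $p$ of the epoch.*

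**Lemma 5.** *Outside an event of probability $2\delta$, with $\delta$ as in Appendix A, every step satisfies*
$$\mathbb E_\xi\big(\operatorname{dist}(g_\xi(y_k),V)-3t\big)_+\le5\rho.\tag{6}$$

Both lemmas are proved in Appendix D.

### 3.2 Algorithm design

At each ruler step we construct an estimate $v_k$ of $g(y_k)/\lambda_k$. An anchor converts between the units of two steps. This conversion can magnify old errors when the anchor is short. We control the magnification by projecting onto a confidence ball and by keeping the recursion shallow.

For vectors $z_1,\dots,z_Q$, let $\operatorname{Med}$ select one that minimizes the radius of a closed ball about it containing more than half of them. We take $Q=\tilde O(1)$.

**The first ruler step of an epoch.** In case (1), let $v_k$ be the average of all $n$ readings. In case (2), let it be the Med of the average readings of $Q$ fresh batches of size $q^2/\rho^4$.

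**Later ruler steps.** Take the smallest dyadic block of $\{0,\dots,q-1\}$ that contains both $k$ and an earlier ruler step. Let $H$ be its length. Its earliest ruler step $l$ is the *parent* of $k$. Put
$$a=a_l,\qquad m=H^2/\rho^4,\qquad \beta=\|h_a^k\|/\|h_a^l\|,$$
with $\beta=0$ if the denominator vanishes. Then draw $Q$ fresh batches of size $m$. Let $\bar h_s^k$ and $\bar h_s^l$ be the average readings of batch $s$ at the two points. Define

$$c=\operatorname{Med}_s(\bar h_s^k),\qquad c'=\operatorname{Med}_s(\bar h_s^k-\beta\bar h_s^l),\qquad v_k=\Pi(\beta v_l+c'),\tag{7}$$

where $\Pi$ projects onto the ball with center $c$ and radius $36\|h_a^k\|/\sqrt m$.

**Algorithm 2: PAIRSPIDER.** For $k=0,\dots,K-1$, starting a new epoch every $q$ steps:

1. Calibrate at $x_k$.
2. At a line step, let $u_k$ be a unit vector on the line. At a ruler step, let $u_k=v_k/\|v_k\|$, chosen arbitrarily if $v_k=0$.
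3. If $k\ge1$, choose the sign of $u_k$ so that $\langle u_k,u_{k-1}\rangle\ge0$.
4. Set $x_{k+1}=x_k-\eta u_k$.

After computing $u_0$, copy the state and continue two runs, one with each sign of $u_0$.

### 3.3 Convergence analysis

The main technical result holds for any adaptively chosen epoch. We state it in the original units.

**Lemma 6** (Line tracking). *An epoch uses $\tilde O(q^2)$ direction calls. With probability at least $1-4\delta$, all its steps satisfy $\operatorname{dist}(g(y_k),\mathbb Ru_k)\le\gamma/50$.*

A line does not tell us which way is downhill. However, the orientation cannot change before a stationary point is reached. Let $D_k=(f(x_k)-f(x_{k+1}))/\eta$.

**Lemma 7.** *Suppose that the conclusion of Lemma 6 holds throughout a run, and that $\|g(x_k)\|>\epsilon$. Then $|D_k|\ge0.9\epsilon$, and $D_k$ has the sign of $\langle g(x_k),u_k\rangle$. If $k+1<K$, then also $D_kD_{k+1}>0$.*

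**Theorem 1** (Two samples suffice). *Under Assumptions 1–3, one of the at most $2K+1$ iterates of Algorithm 2 is $\epsilon$-stationary with probability at least $1-\delta_0$. The algorithm makes only pair comparisons. Their number is*
$$\tilde O\Big(d\Big[n+\frac{\sqrt n\,L_0\Delta}{\epsilon^2}+\frac{nL_1\Delta}{\epsilon}\Big]\Big)\quad\text{in the finite sum case,}$$
$$\tilde O\Big(d\Big[S^2+\frac{SL_0\Delta}{\epsilon^2}+\frac{S^2L_1\Delta}{\epsilon}\Big]\Big)\quad\text{in the expectation case.}$$

**Theorem 2** (Selecting one point). *After Algorithm 2, a further $O(\log(K+1))$ full comparisons select a single iterate that is $\epsilon$-stationary with probability at least $1-\delta_0-1/90$.*

**Corollary 1** (PL condition). *In case (1), suppose also that $\|g(x)\|^2\ge2\kappa(f(x)-\inf f)$ for all $x$. With probability at least $0.9$, one can output $x$ with $f(x)-\inf f\le\varepsilon$ using*
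$$\tilde O\big(d\big[n+\sqrt n\,L_0/\kappa+nL_1\sqrt{\Delta/\kappa}\,\big]\big)$$
*pair comparisons and $\tilde O(1)$ full comparisons. The dependence on $\Delta/\varepsilon$ is polylogarithmic.*

The proofs are in Appendix E.

**Remark 2.** Algorithm 2 accesses the losses only through direction calls. If an oracle returns normalized gradients of batches of size at most two, Theorem 1 holds without the factor $d$.

## 4 Lower bounds

Here algorithms may be randomized and may output a list of points, for instance every point they query. They succeed if the list contains an $\epsilon$-stationary point. Both proofs are in Appendix F.

**Theorem 3** (One sample does not suffice). *Let $n=d$ be even and $\epsilon=1/(4\sqrt n)$. Consider finite sums with $L_0=3$, $L_1=0$, $\sigma_0=9$, $\sigma_1=3$ and $\Delta=1$. Suppose that an algorithm makes any number of single-sample comparisons and lists at most $\ell$ points. On some instance, its success probability is at most $\ell(n+1)e^{-n/3}$.*

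**Theorem 4** (Selection needs large batches). *Let $n\ge4$, $L_1=\sigma_1=0$ and $\sigma_0=4\epsilon\sqrt n$. Suppose that an algorithm makes at most $I$ comparisons on batches larger than $n/2$, makes any number of other comparisons, and lists at most $\ell$ points. If it succeeds with probability at least $2/3$ on every finite sum satisfying Assumptions 1–3, then*
$$\ell\,2^I\ge \frac{L_0\Delta}{9\epsilon^2}.$$

For $L_1=0$ we have $K=O(1+L_0\Delta/\epsilon^2)$. Taking $I=0$ shows that the list in Theorem 1 has optimal length, up to a constant. Taking $\ell=1$ shows that the number of full comparisons in Theorem 2 has optimal order.

## 5 Conclusion

Comparisons on two samples carry enough information for variance reduction, and comparisons on one sample do not. Large batches are needed only for a logarithmic number of final decisions.

The result has some limits. The finite-sum bound contains $nL_1\Delta/\epsilon$, so it recovers the $L_1$ dependence reported in [1] only when $\epsilon\lesssim n^{-1/2}$. In the expectation case, Theorem 2 requires comparisons of the population objective. We do not prove a joint lower bound in $d$, $n$ and $\epsilon$. Our constants and probing radius are chosen for the proof and are not practical.

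## A Parameter details

Choose, in order,
$$\delta=\frac{\delta_0}{8K},\qquad J=\log_2q,\qquad \rho=\frac{10^{-5}}J,\qquad Q=\lceil8\ln(2q/\delta)\rceil.$$

Let $b\ge3$ be the least integer with $b^2e^{-(b-2)\rho/(10q)}\le\delta/q$. In case (2), let $|P|\ge3$ be the least integer with $|P|^2e^{-(|P|-2)\rho^2/(4q^2)}\le\delta$. Finally, put
$$W=|P|+qb+\frac{3Qq^2}{\rho^4},\qquad M=2(S+q)\sqrt{W/\delta},\qquad \theta=\frac{\rho}{100(M+W)}.$$
Then $W=\tilde O(q^2)$ and $\log(1/\theta)=\tilde O(1)$.

A dyadic block is used in (7) at most once, by the first ruler step in its right half. These estimates therefore draw at most
$$Q\sum_{j=1}^J\frac q{2^j}\cdot\frac{4^j}{\rho^4}\le\frac{2Qq^2}{\rho^4}$$
labels. Thus an epoch has at most $W$ labels.

By Lemma 1, Markov's inequality and a union bound, all labels satisfy $\|g_p(y_0)\|\le M/2$ with probability at least $1-\delta$. In case (1) this is certain, since $\|g_p(y_0)\|\le\sqrt n(S+q)$. Moving within $\mathcal B$ adds at most $q\le M/2$. Hence $\Pr(\mathcal E)\ge1-\delta$.

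## B Auxiliary lemmas

**Proof of Lemma 1.** Since $q\eta L_1\le1/100$, Assumption 1 applies to every pair of points in $\mathcal B$. By averaging, it also applies to $g$. Let $y$ minimize $\|g\|$ on $\mathcal B$. For $x\in\mathcal B$,
$$\|g(x)\|\le\gamma+2q\eta(L_0+L_1\gamma).$$
Consequently,
$$L_0+L_1\|g(x)\|\le1.02(L_0+L_1\gamma)\le1.02\frac\gamma\epsilon(L_0+L_1\epsilon)\le\frac\gamma{50\eta}.$$
Assumption 2 gives $(\mathbb E\|g_\xi(y)\|^2)^{1/2}\le S\gamma$. Each $g_\xi$ changes by at most $q\gamma$ between $y$ and $x$, which gives the moment bound. ∎

**Lemma B.1.** *Let $X,X_1,\dots,X_m$ be i.i.d. vectors. With probability at least $1-m^2e^{-\pi(m-2)}$, simultaneously for all subspaces $V$ of dimension at most one,*
$$\Pr_X\Big(\operatorname{dist}(X,V)>3\max_i\operatorname{dist}(X_i,V)\Big)\le\pi .$$
*Here $\pi\in(0,1)$ is arbitrary.*

*Proof.* Define
$$\mathcal K(v,w)=\{x:\|x\|\le\|v\|,\ \operatorname{dist}(x,\mathbb Rv)\le\operatorname{dist}(w,\mathbb Rv)\}.$$
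Let $v$ be a longest sample, and let $w$ be a sample farthest from $\mathbb Rv$. Then $\mathcal K(v,w)$ contains every sample.

For fixed indices $i,j$, condition on $X_i,X_j$. If $\mathcal K(X_i,X_j)$ misses mass greater than $\pi$, it contains all other samples with probability at most $e^{-\pi(m-2)}$. A union bound shows that $\mathcal K(v,w)$ misses mass at most $\pi$, with the stated probability.

Suppose that $v,w$ are within $h$ of $V$. We show that all of $\mathcal K(v,w)$ is within $3h$ of $V$. This is clear if $V=\{0\}$ or $v=0$. Otherwise write $V=\mathbb Ru$, so that $\omega(v/\|v\|,u)\le h/\|v\|$. By (3), $\operatorname{dist}(w,\mathbb Rv)\le2h$. Applying (3) again gives $\operatorname{dist}(x,V)\le2h+h$ for $x\in\mathcal K(v,w)$. ∎

**Lemma B.2.** *Let $Z_1,\dots,Z_Q$ be i.i.d. with $\mathbb E\|Z_s-z\|\le e$. With probability at least $1-\exp(-Q/8)$, every family with $\|Z_s'-Z_s\|\le e'$ satisfies*
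$$\|\operatorname{Med}_s(Z_s')-z\|\le12e+3e'.$$

*Proof.* By Markov's and Hoeffding's inequalities, more than half of the $Z_s$ lie within $4e$ of $z$, with the stated probability. The corresponding $Z_s'$ lie within $r=4e+e'$ of $z$. A ball of radius $2r$ about any of them contains a majority. So the selected ball has radius at most $2r$, and it contains one of these points. Its center is within $3r$ of $z$. ∎

## C Direction and ratio analysis

**Proof of Lemma 2.** We adapt the coordinate bisection of [11] to obtain an absolute error bound. Put $\nu=\theta^{13}/(8d^{3/2})$ and $\mu=\nu\eta/2$.

For $\|z\|\le\sqrt2$, the point $y_k+\mu z$ lies in $\mathcal B$, and Lemma 1 gives
$$|f_B(y_k+\mu z)-f_B(y_k)-\mu\langle G,z\rangle|\le2\mu^2/\eta=\mu\nu .$$
One comparison thus certifies either $\langle G,z\rangle\ge-\nu$ or $\langle G,z\rangle\le\nu$.

Test each coordinate vector $e_j$, and reflect coordinates so that $G_j\ge-\nu$ for all $j$. A sequential tournament with $z=e_j-e_{j'}$ then finds an index $*$ such that $G_j\le G_*+d\nu$ for all $j$.

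For each $j\ne *$, bisect $[t_-,t_+]=[0,1]$ with the tests $z=te_*-e_j$, preserving
$$t_-G_*-d\nu\le G_j\le t_+G_*+d\nu.$$
After $\lceil\log_2(2M/\nu)\rceil$ rounds, $t_j=t_-$ satisfies $|G_j-t_jG_*|\le(d+1)\nu$.

Set $t_*=1$, and let $w$ be the normalization of $(t_j)_j$. Since $G_*\ge-\nu$, the vector $G$ is within $\sqrt d(d+2)\nu$ of a nonnegative multiple of $w$. Therefore $\|G-\|G\|w\|\le2\sqrt d(d+2)\nu\le\theta^{13}$. ∎

**Proof of Lemma 3.** Write $\omega_i=\omega(w_i,w_{ij})$ and $\omega_j=\omega(w_j,w_{ij})$, so that $\omega_i+\omega_j\ge\theta$. By Lemma 2, $r_iw_i+r_jw_j$ is within $3\theta^{13}$ of $\mathbb Rw_{ij}$. Project orthogonally to $w_{ij}$ and use the reverse triangle inequality:
$$|r_i\omega_i-r_j\omega_j|\le3\theta^{13}.$$
For part 1, divide by $\omega_j\ge\theta/(1+R)$. For part 2, divide by $\omega_i\ge\theta/2$.

For part 3, one or two applications of part 1 give
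$$\big|r_p-r_i\|h_p\|\big|\le3(1+\theta^{-5})^2\theta^{12}\le12\theta^2.$$
Adding the direction error $\theta^{13}$ leaves a total below $\theta$. ∎

## D Calibration analysis

**Proof of Lemma 4.**

*Cost.* An interrupt removes only one member of a ruler, so $A$ never becomes empty. A removed pool label has tolerance $1$ and is never added again. There are thus at most $|P|+qb$ interrupts per epoch. There are also at most $|P|+qb$ deletions from $C$ and $C'$, and at most $|P|\lceil\log_2(1/\theta)\rceil$ doublings.

Every addition to $A$ leads directly to step 3, which ends in an interrupt or in one of at most $q$ returns. Apart from the initial directions of $P$ and of each $F$, we can charge $O(1)$ calls to each of these events. The total is $\tilde O(q^2)$.

*Tolerances.* By Lemma 3(2), a label removed in an interrupt satisfies
$$\|g_p(y_k)\|\le2\theta M\le\rho.\tag{8}$$
We claim that every $p\in P$ satisfies, at all times,
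$$\alpha_p\|g_p(y_0)\|\le2q.\tag{9}$$
This holds initially because $\theta M\le1$. It holds after an interrupt by (8) and (4). Just before a doubling, $\omega(w_p^0,w_i)>\alpha_p$ and $\omega(w_p,w_i)<2\theta$. Lemma 2 and (4) then give
$$\alpha_p\|g_p(y_0)\|\le \operatorname{dist}(g_p(y_0),\mathbb Rw_i)+\theta^{13}\le q-1+2\theta M+2\theta^{13}\le q.$$
So doubling preserves (9).

*Line steps.* Each label of $F$ either satisfies (8) or has $\omega(w_p,w_i)<2\theta$. In both cases its gradient is within $\rho$ of the line. For $p\in P$, the stopping rule and (9) give $\operatorname{dist}(g_p(y_0),\mathbb Rw_i)\le2q+\theta^{13}$. This proves (5).

*Ruler steps.* Every reading completed in step 3 satisfies Lemma 3(3). A deletion therefore lowers the largest current gradient norm in $C$ or $C'$ by at most $2\theta$. The final choice of $a$ loses at most the same amount. Moving to the next point lowers the largest norm in $C$ by at most $1$. Hence
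$$N_k\ge\max_{p\in F}\|g_p(y_k)\|-2\theta W,\qquad N_k\ge\max_{p\in P}\|g_p(y_0)\|-k-2\theta W.$$
Since $2\theta W\le\rho$, this proves (5).

*Sound steps.* The anchor was read without an interrupt, so $\|h_a\|\le\theta^{-2}$. If $N_k\ge\rho$, Lemma 3(3) gives $r_i\ge\theta^2(\rho-\theta)\ge\theta^3$. Since $R(i\mid j)<1/\theta$, Lemma 3(1) gives $r_j\ge\theta^4/2$.

Both norms exceed $M\theta^5+6\theta^{12}$. By Lemma 3(2), every ratio with denominator $i$ or $j$ is below $\theta^{-5}$. Lemma 3(3) now applies to every label, including those drawn later. ∎

**Proof of Lemma 5.** Apply Lemma B.1 to each fresh batch $F$, conditionally on the past, with $\pi=\rho/(10q)$. In case (2), also apply it to $P$ at $y_0$, with $\pi=\rho^2/(4q^2)$. The total failure probability is at most $2\delta$. The conclusions hold for all $V$, so the adaptive choice of $V$ is harmless.

Consider the following events for an independent $\xi$:
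$$E_1=\{\operatorname{dist}(g_\xi(y_k),V)>3t+3\rho\},\qquad E_2=\{\operatorname{dist}(g_\xi(y_0),V)>3t+9q\}.$$
By (5), $\Pr(E_1)\le\rho/(10q)$. The event $E_2$ is empty in case (1), and has probability at most $\rho^2/(4q^2)$ in case (2).

Outside $E_1$, the integrand in (6) is at most $3\rho$. On $E_1\setminus E_2$ it is at most $10q$ by (4), which contributes at most $\rho$. On $E_2$ it is at most $\|g_\xi(y_k)\|$. In case (2) we have $S\le q$, so Lemma 1 and Cauchy–Schwarz bound this last contribution by $\rho$. ∎

## E Convergence analysis

### E.1 Proof of Lemma 6

The estimates take $O(W)$ readings. Together with Lemma 4, this gives the cost.

We work on $\mathcal E$ and on the event of Lemma 5. We apply Lemma B.2 at most $2q$ times, each time conditionally on the history before the relevant batches are drawn. The variables $Z_s$ are formed from true gradients, and reading errors are treated as perturbations. The total failure probability is at most $4\delta$.

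At a line step, (6) and Jensen's inequality give $\operatorname{dist}(g(y_k),V)\le5\rho$. At a ruler step that is not sound, they give $\|g(y_k)\|\le3N_k+5\rho\le8\rho$, so any line is acceptable. It remains to bound
$$e_k=\|\lambda_kv_k-g(y_k)\|$$
at sound steps.

Suppose that $k$ is the first ruler step. In case (1), $e_k\le\theta$. In case (2), Lemmas 1 and B.2 give $e_k\le24\rho^2+3\theta$. In both cases $e_k\le\rho$.

Now let $k$ be sound with parent $l$, and write $N=N_l$. For one batch of size $m$, let $\zeta_k$ and $\zeta_l$ be the errors of its true average gradient at $y_k$ and $y_l$.

Split $g_\xi(y_l)$ into its projection onto the ball of radius $3N$ about zero and a remainder. By (6), the remainder has mean norm at most $5\rho$. Using also (4), we obtain
$$\mathbb E\|\zeta_l\|\le\frac{3N}{\sqrt m}+10\rho,\qquad \mathbb E\|\zeta_k-\zeta_l\|\le\frac H{\sqrt m}=\rho^2.\tag{10}$$
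These bounds do not require $l$ to be sound.

Put $N'=\lambda_k\|h_a^k\|$. Since $k-l\le H-1$, Lemma 4 and (4) give $|N'-N|\le H-1+\theta\le H$. After multiplication by $\lambda_k$, the ball in (7) has radius $r=36N'/\sqrt m$. By (10) and Lemma B.2,
$$\|\lambda_kc-g(y_k)\|\le12\Big(\frac{3N+H}{\sqrt m}+10\rho\Big)+3\theta\le r+121\rho.\tag{11}$$

*Case 1: $N\le H/\rho$.* Then $N'\le2H/\rho$ and $r\le72\rho$. Since $v_k$ lies in the ball, (11) gives
$$e_k\le2r+121\rho\le265\rho.$$

*Case 2: $N>H/\rho$.* Then $l$ is sound, and $\lambda_l\|h_a^l\|$ is within $\theta$ of $N$. The number
$$\tilde\beta=\frac{\beta\lambda_k}{\lambda_l}=\frac{N'}{\lambda_l\|h_a^l\|}$$
is fixed before the batches are drawn, and $|\tilde\beta-1|\le2H/N\le2\rho$. By (10),
$$\mathbb E\|\zeta_k-\tilde\beta\zeta_l\|\le\rho^2+\frac{2H}N\Big(\frac{3N}{\sqrt m}+10\rho\Big)\le27\rho^2.$$
The reading errors in $\lambda_k(\bar h_s^k-\beta\bar h_s^l)$ total at most $3\theta$. Lemma B.2 yields
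$$\|\lambda_kc'-g(y_k)+\tilde\beta g(y_l)\|\le324\rho^2+9\theta\le\rho.$$
The error before projection is therefore at most $(1+2\rho)e_l+\rho$. By (11), $g(y_k)$ is within $121\rho$ of the rescaled ball. Projection is nonexpansive, so
$$e_k\le(1+2\rho)e_l+122\rho.$$

A parent is either the first ruler step or uses a strictly larger dyadic block than its child. A chain of parents thus has at most $J$ links. Induction along this chain gives
$$e_k\le(1+2\rho)^J(265+122J)\rho<1/50.\qquad∎$$

### E.2 Proofs of Lemma 7 and Theorem 1

**Proof of Lemma 7.** Write $G_k=\|g(x_k)\|$, $\Gamma_k=\max\{\epsilon,G_k\}$ and $s_k=\langle g(x_k),u_k\rangle$. The epoch containing step $k$ has $\gamma\le\Gamma_k$, and its ball contains the segment $[x_k,x_{k+1}]$. By Lemmas 1 and 6, each of
$$\operatorname{dist}(g(x_k),\mathbb Ru_k),\qquad \|g(x_{k+1})-g(x_k)\|,\qquad |D_k-s_k|$$
is at most $\Gamma_k/50$.

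If $G_k>\epsilon$, then $|s_k|\ge0.99G_k$, which proves the first assertion. Moreover, $G_{k+1}\ge0.98G_k$ and $\Gamma_{k+1}\le1.02G_k$. Hence $G_{k+1}\ge0.96\Gamma_{k+1}$ and $|s_{k+1}|\ge0.9\Gamma_{k+1}$. In particular, $D_{k+1}$ has the sign of $s_{k+1}$.

Consecutive vectors in the sequence
$$\operatorname{sgn}(s_k)u_k,\quad g(x_k),\quad g(x_{k+1}),\quad \operatorname{sgn}(s_{k+1})u_{k+1}$$
make angles of at most $\arcsin(0.021)$. The first and last therefore have positive inner product. Since $\langle u_k,u_{k+1}\rangle\ge0$, the signs of $s_k$ and $s_{k+1}$ agree. ∎

**Proof of Theorem 1.** There are $2\lceil K/q\rceil\le2K$ epochs. With probability at least $1-\delta_0$, Lemma 6 holds in all of them. The number of comparisons is $\tilde O(d(q^2+qK))$, which gives both stated bounds.

Suppose that no iterate is $\epsilon$-stationary. By Lemma 7, one run has $D_0>0$, and that run has $D_k\ge0.9\epsilon$ for every $k<K$. Its objective decreases by at least $0.9K\eta\epsilon>\Delta$, contradicting Assumption 3. ∎

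### E.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Work on the event that Lemma 6 holds in every epoch. Compare $f(x_0)$ with $f(x_1)$ in both runs. If the oracle asserts $D_0\le0$ in both, then $x_0$ is stationary by Lemma 7, and we output it. Otherwise keep a run with $D_0\ge0$.

*An inversion yields a stationary point.* Call a pair $a<b$ with $f(x_a)\le f(x_b)$ an *inversion*. Comparing index $a$ with a midpoint produces an inversion in one of the two halves. Repeating this finds $k'$ with $D_{k'}\le0$.

If $k'=0$, then $D_0=0$ and $x_0$ is stationary. Otherwise, bisection on the signs of $D$ between $0$ and $k'$ finds $k$ with $D_k\ge0\ge D_{k+1}$. By Lemma 7, $x_k$ is stationary. This takes $O(\log(K+1))$ comparisons.

*Testing one random index.* Following [17], fix a balanced binary search tree on $\{0,\dots,K\}$. Draw $k$ uniformly from $\{0,\dots,K-1\}$. Compare each of the indices $k$ and $k+1$ with its proper ancestors and, if it is nonzero, with index $0$. If an inversion is asserted, use it as above. Otherwise output $x_k$.

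Call an index $j$ *good* if $f(x_j)\le f(x_0)$ and, for each ancestor of $j$, the later of the two indices has value at most that of the earlier one. If no inversion is asserted, then $k$ and $k+1$ are good.

For good indices $j<j'$, their lowest common ancestor lies between them, so $f(x_j)\ge f(x_{j'})$. The good values thus form a nonincreasing sequence in $[\inf f,f(x_0)]$.

If $k$ and $k+1$ are good and $x_k$ is not stationary, Lemma 7 shows that this sequence drops by at least $0.9\eta\epsilon$ at $k$. There are at most $\Delta/(0.9\eta\epsilon)\le K/90$ such indices. The selection fails with probability at most $1/90$. ∎

**Proof of Corollary 1.** Assume $\varepsilon<\Delta$, and use $T=\lceil\log_2(\Delta/\varepsilon)\rceil$ stages. Stage $s=0,\dots,T-1$ starts with gap at most $\Delta_s=2^{-s}\Delta$ and uses $\epsilon_s=\sqrt{\kappa\Delta_s}$. By the PL condition, an $\epsilon_s$-stationary point has gap at most $\Delta_s/2$.

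Run the procedure of Theorem 2 independently $O(\log(T+1))$ times with $\delta_0=1/10$, and keep the best output by full comparisons. Each stage then fails with probability at most $1/(10T)$. Summing the bounds of Theorem 1 over the stages proves the claim. ∎

## F Lower bound analysis

In both constructions $x_0=0$, and ties are broken by a fixed rule.

**Proof of Theorem 3.** Choose $a\in\{1,3\}^n$ uniformly among the vectors with $n/2$ entries of each kind. Let
$$f_i(x)=\tfrac{a_i}2\|x-e_i\|^2.$$
Each component is nonnegative and $3$-smooth, $f(0)=1$, and $g(x)=2x-a/n$. Since $\|x\|\le\|g(x)\|/2+1$,
$$\mathbb E\|g_i(x)\|^2\le9(\|x\|+1)^2\le72+4.5\|g(x)\|^2.$$
So the assumptions hold.

Single-sample comparisons do not depend on $a$, so neither does the output list. If $x$ is $\epsilon$-stationary, then $\|2nx-a\|^2\le n/16$. Rounding $2nx$ to $\{1,3\}^n$ therefore recovers all but at most $n/16$ entries of $a$.

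By Hoeffding's inequality, a Hamming ball of that radius has at most $2^ne^{-n/3}$ elements. There are at least $2^n/(n+1)$ choices of $a$. A union bound over the list completes the proof. ∎

**Proof of Theorem 4.** The losses depend only on the first coordinate $z$. Let $\phi_s(z)$ be $L_0(z-s)$ clipped to $[-2\epsilon,2\epsilon]$. Define the components by $f_i(0)=0$ and
$$f_1'=\phi_s+4\epsilon(n-1),\qquad f_i'=\phi_s-4\epsilon\quad(i\ge2).$$
Then $f'=\phi_s$, every component is $L_0$-smooth, and the variance is $16\epsilon^2(n-1)$.

Put $T=L_0\Delta/\epsilon^2$, and take $s=3\epsilon j/L_0$ for $j=0,\dots,\lfloor T/6\rfloor$. Every initial gap is at most $2\epsilon s\le\Delta$. The stationary sets $\{|z-s|\le\epsilon/L_0\}$ are disjoint.

Consider a batch of size $m\le n/2$. If it omits component $1$, its average derivative is at most $-2\epsilon$ everywhere. If it contains component $1$, its average derivative is at least $4\epsilon(n-m)/m-2\epsilon\ge2\epsilon$ everywhere. Comparisons on such batches therefore do not depend on $s$.

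Fix the algorithm's random seed. Only the large comparisons can distinguish instances, so at most $2^I$ output lists occur. Together they solve at most $\ell2^I$ of the at least $T/6$ instances. Averaging over the seed gives $\ell2^I\ge\frac23\cdot\frac T6=T/9$. ∎
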